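# Exact Glyph Extraction by Low-Rank and Sparse Splitting: Deterministic Thresholds for Backgrounds of Bounded Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study when the nuclear norm plus $\ell_q$ model separates a low-rank background exactly from a glyph whose support is dense and not random. The standard deterministic guarantees require density $O(1/\kappa)$, where the coherence $\kappa$ is at least the rank. We show that, for $q=1$, any fixed $\kappa$, and a sufficiently large regularization parameter, the threshold is $1/2$. Arbitrary glyph values are recovered if the support has density at most $\alpha<1/2$ on every product set, and if every row and column satisfies the $\ell_1$ decoding condition with the same constant. Both conditions allow a small tolerance that is independent of the matrix size, and neither can be relaxed past $1/2$. For $q<1$ we give a condition for exactness of the global minimizer that admits any density below one. It concerns glyphs with finitely many evenly distributed depths on backgrounds of bounded height, coherence, and variation. For backgrounds of bounded coherence and variation, we then characterize the direction fields along which all sufficiently fine stroke patterns of density below $1/2$ are recovered. For incisions of spacing $w$ along a smooth field of nonzero web curvature, and backgrounds of moderate variation, $\kappa$ may grow like $w^{-1/4}$ up to a logarithm. This exponent is optimal for the model.

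**Keywords** Glyph extraction · Robust principal component analysis · Exact recovery · Deterministic support · Web curvature

**Mathematics Subject Classification** 65F55 · 90C26 · 94A12 · 53A60

## 1 Introduction

Let $D\in\mathbb R^{n\times n}$ contain the heights of an engraved surface on a uniform grid. Azzarelli, Buccini, El Hachimi, and Reichel [1] split $D$ into a background $B$ and a glyph $G$ by solving

$$\min_{B+G=D}\ \mathcal J(B,G),\qquad \mathcal J(B,G)=\|B\|_*+\frac{\mu}{q}\|G\|_q^q,\qquad 0<q\le1. \tag{1}$$

They call this the Low-Rank Splitting (LRS) model. They analyze the convergence of an iterative solver and report an experiment in which $q<1$ outperforms $q=1$. Whether the minimizer is the true splitting is left open. We say that (1) *recovers* $(B,G)$ if this pair is the unique global minimizer for $D=B+G$.

For $q=1$, problem (1) is principal component pursuit, and two kinds of guarantees are available. The first allows a constant density but requires a random support [4, 8, 12], which an engraving does not have. The second allows any support, but only a fraction $O(1/\kappa)$ of each row and column [6, 8, 13]; see [15] for a non-convex method with the same restriction. Here $\kappa\ge\operatorname{rank}B$ is the coherence of the background. Neither kind says which dense engravings can be extracted. We obtain the following answers.

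- **The threshold for $q=1$ is $1/2$ for every fixed coherence** (Theorem 1 and Proposition 1). For large $\mu$, and apart from a margin around $1/2$, there are only two obstructions. The glyph may fill more than half of a product set $I\times J$ of non-negligible area, or a single row or column may be undecodable even when the singular subspaces are known. Otherwise every glyph on the given support is recovered.
- **Exponents $q<1$ pass this threshold** (Theorem 2 and Corollary 1). Suppose that the glyph has finitely many evenly distributed depths, and that the background has bounded height, coherence, and variation. For large $\mu$, recovery holds if zero is the unique best $\ell_q$ constant approximation of the depths. For suitable depths and $q$, this permits any density below one.
- **For fine strokes the criterion is geometric** (Theorem 3). Consider backgrounds of bounded coherence and variation. All stroke patterns of density below $1/2$ with normal field $\nu$ are eventually recovered if and only if $\nu$ is not parallel to a field $(\xi(x),\eta(y))$ on any set of positive area.
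- **The admissible coherence has exponent $1/4$** (Theorem 4). This concerns incisions of spacing $w$ along a smooth field of nonzero web curvature, and backgrounds of variation at most $w^{-1/2}$.

The closest earlier work is by Chatterjee [7]. He characterized, through graph limits, the deterministic patterns of *known* missing entries that allow *approximate* matrix completion, and he left exact recovery open. Here the corrupted positions are unknown and recovery is exact. Lemma 1 is a step function approximation of the kind used in [7, 11]. The passage to exact recovery is made in Lemma 2, which is our main tool. Spectral conditions on deterministic patterns were used for matrix completion in [2], and the iteration in Proposition 3 adapts the certificate constructions of [2, 6].

The relevance of web curvature [3] to products $f(x)g(y)h(\varphi(x,y))$ was discovered by Joly, Métivier, and Rauch [14]. Christ [9] proved power decay with an unspecified exponent. Lemmas 5 and 6 are versions of this phenomenon, for measurable direction fields and with an explicit exponent, respectively. We prove both by counting four-cycles, an idea taken from [10, 17].

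Section 2 introduces our conditions and shows why they are needed. Sections 3 and 4 treat $q=1$ and $q<1$. Section 5 deals with strokes, and Sect. 6 states what remains open.

## 2 Motivation of the Conditions

### 2.1 Backgrounds and Supports

We identify a matrix with a function on $Q=[0,1]^2$ that is constant on each of the $n^2$ pixels. The variable $x$ indexes rows and $y$ indexes columns. Vectors are identified with step functions on $[0,1]$. We write $|\Omega|$ for Lebesgue measure, $\|\cdot\|_p$ for the $L^p$ (quasi-)norm, $\langle X,Y\rangle=\int XY$, and $X\circ Y$ for the entrywise product.

The norms $\|X\|_*$ and $\|X\|_{\rm op}$ are those of the integral operator with kernel $X$, that is, the usual matrix norms divided by $n$. Hence
$$\|X\|_1\le\|X\|_2\le\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_2 .$$
With this scaling, our $\mu$ is $n$ times the parameter in [1].

Let $B=\sum_{i=1}^r\sigma_iu_i(x)v_i(y)$ be a singular value decomposition with $\sigma_i>0$. Denote the column and row spaces by $\mathcal U$ and $\mathcal V$, and their orthogonal projectors by $P_{\mathcal U}$ and $P_{\mathcal V}$. Put $U=(u_1,\dots,u_r)^T$, $V=(v_1,\dots,v_r)^T$, and
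$$\Theta(x,y)=U(x)\cdot V(y),\qquad H_\perp=(\mathrm{Id}-P_{\mathcal U})H(\mathrm{Id}-P_{\mathcal V}).$$

**Definition 1** Let $\kappa\ge1$ and $\tau\ge0$. The matrix $B$ has *coherence at most $\kappa$* if $\|u\|_\infty^2\le\kappa\|u\|_2^2$ for all $u\in\mathcal U\cup\mathcal V$. It has *variation at most $\tau$* if the total variation satisfies $\mathrm{TV}(u)\le\tau\|u\|_2$ for these $u$.

For example, the samples of a fixed finite sum of products of Lipschitz functions have bounded coherence and variation as $n\to\infty$.

The coherence bound means that $|U|^2,|V|^2\le\kappa$. It implies $r\le\kappa$ and $\|u\|_2\le\sqrt\kappa\|u\|_1$ on $\mathcal U\cup\mathcal V$. It also bounds $\Theta$ and the kernels of both projectors by $\kappa$. The directional derivative of the nuclear norm at $B$ in the direction $H$ is $\langle\Theta,H\rangle+\|H_\perp\|_*$; see [18]. By convexity,

$$\|B+H\|_*-\|B\|_*\ \ge\ \langle\Theta,H\rangle+\|H_\perp\|_*\ \ge\ \|H_\perp\|_*-\kappa\|H\|_1. \tag{2}$$

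A *rectangle* is a product $I\times J$ of arbitrary sets of rows and columns, which need not be consecutive. A *section* of a pixel set $\Omega$ is its intersection with one row or column, regarded as a subset of $[0,1]$.

**Definition 2** We consider three conditions on $\Omega$.

- $\mathsf R(\alpha,\delta)$: every rectangle $\Pi$ satisfies $|\Omega\cap\Pi|\le\alpha|\Pi|+\delta$.
- $\mathsf L(\alpha,\delta)$: $\int_\Sigma|u|\le(\alpha+\delta)\|u\|_1$ for every column section $\Sigma$ and $u\in\mathcal U$, and for every row section $\Sigma$ and $u\in\mathcal V$.
- $\mathsf S(\alpha,\delta)$: every section $\Sigma$ and every interval $I$ satisfy $|\Sigma\cap I|\le\alpha|I|+\delta$.

For $\alpha+\delta<1/2$, condition $\mathsf L$ is the usual condition for $\ell_1$ decoding of each line when its subspace is known; cf. [5]. Condition $\mathsf S$ is a substitute that does not involve $B$. To compare them we use

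$$\int fg\le\delta\big(\|g\|_\infty+\mathrm{TV}(g)\big). \tag{3}$$

If $|\int_If|\le\delta$ for all intervals $I$, then (3) holds for every $g$ by summation by parts. If only $\int_If\le\delta$, then it holds for $g\ge0$. Indeed, write $g=\int_0^{\|g\|_\infty}1_{\{g>t\}}\,dt$, and note that the number of intervals forming $\{g>t\}$ is at most one plus the number of jumps across $t$.

Taking $f=1_\Sigma-\alpha$ and $g=|u|$ gives

$$\mathsf S(\alpha,\delta)\ \Longrightarrow\ \mathsf L\big(\alpha,\delta(\kappa+\tau\sqrt\kappa)\big). \tag{4}$$

### 2.2 Two Obstructions

For $N\le n$, divide the indices into $N$ consecutive groups $I_j$ with $\frac1{2N}\le|I_j|\le\frac2N$, and let $B^{(N)}=\sum_j1_{I_j\times I_j}$. This background has rank $N$, coherence at most $2N$, and variation at most $4N$. Moreover, $\|B^{(N)}\|_*=1$ and $\|B^{(N)}\|_q^q\le2/N$.

**Proposition 1**

(i) *Suppose that a rectangle $\Pi$ satisfies $|\Omega\cap\Pi|\ge\frac12|\Pi|+\delta$ with $\delta>0$, and let $G=-1_{\Omega\cap\Pi}$. If $\mu/q>|\Pi|^{1/2}/(2\delta)$, then $(B,G)$ is not a minimizer for any $B$. If $N>|\Pi|^{1/2}/\delta$, then $(B^{(N)},G)$ is not a minimizer for any $q\in(0,1]$ and $\mu>0$.*

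(ii) *Let $B$ have coherence at most $\kappa$, and suppose that $\mathsf L(\beta,0)$ fails for some $\beta>1/2$. If $q=1$ and $\mu>\kappa/(2\beta-1)$, then $(B,G)$ is not a minimizer for some $G$ supported in $\Omega$.*

**Proof** (i) Passing to $(B-1_\Pi,\,1_{\Pi\setminus\Omega})$ changes $\mathcal J$ by at most $|\Pi|^{1/2}-2\delta\mu/q$. This proves the first claim. For the second, it remains to consider $\mu/q<N/2$. Since $|s+t|^q\le|s|^q+|t|^q$, passing to $(0,B^{(N)}+G)$ changes $\mathcal J$ by at most $2\mu/(qN)-1<0$.

(ii) Let $u$ violate the condition on some line. Let $H$ equal $u$ on that line and zero elsewhere, and put $G=H\circ1_\Omega$. Since $H_\perp=0$, the right derivative of $\mathcal J(B+tH,G-tH)$ at $t=0$ is at most $(\kappa-\mu(2\beta-1))\|H\|_1<0$. □

## 3 Exact Recovery for $q=1$

This section shows that there is no further obstruction. Two lemmas precede the theorem.

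**Lemma 1** *For every $\rho>0$ there is an integer $N$, independent of $n$, with the following property. For every matrix $H$ there is a matrix $\bar H$, constant on each member of a partition of $Q$ into at most $N$ rectangles, such that*
$$\|H-\bar H\|_1\le\rho\|H\|_*,\qquad\|\bar H\|_\infty\le N\|H\|_*.$$

**Proof** Assume that $\|H\|_*=1$, and let $H=\sum_i\sigma_ia_i(x)b_i(y)$ be a singular value decomposition with decreasing $\sigma_i$. Fix an integer $s$. The sum of the terms with $i>s$ has $L^2$ norm at most $s^{-1/2}$.

For a unit vector $a$, let $\bar a$ vanish where $|a|>s$. Elsewhere, let $\bar a$ be $a$ rounded toward zero to a multiple of $1/s$. Then $\|a-\bar a\|_1\le2/s$ and $\|\bar a\|_1\le1$. The matrix $\bar H=\sum_{i\le s}\sigma_i\bar a_i(x)\bar b_i(y)$ therefore satisfies
$$\|H-\bar H\|_1\le s^{-1/2}+4/s,\qquad \|\bar H\|_\infty\le s^2 .$$
It is constant on at most $(2s^2+1)^{2s}$ rectangles that partition $Q$. Choose $s$ large. □

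For a function $\Psi(z,t)$ of a pixel $z$ and a real number $t$, write $\Psi[H]=\int_Q\Psi(z,H(z))\,dz$. Lemma 1 transfers inequalities from rectangles to arbitrary matrices, with an error proportional to $\|H\|_*$. This is insufficient for exact recovery, because (2) provides only $\|H_\perp\|_*$. The next lemma closes the gap. Its proof splits off the few rows and columns on which $H-H_\perp$ is large and shows that they barely interact with the rest.

**Lemma 2** *For all $\kappa,L,\varepsilon>0$ there is $\delta>0$, independent of $n$, with the following property. Let $B$ have coherence at most $\kappa$. Let $\Psi(z,\cdot)$ be $L$-Lipschitz with $\Psi(z,0)=0$, and assume that*

(a) *$\int_\Pi\Psi(z,t)\,dz\ge-\delta|t|$ for every rectangle $\Pi$ and every $t\in\mathbb R$;*

(b) *$\Psi[H]\ge-\delta\|H\|_1$ whenever all columns of $H$ lie in $\mathcal U$, or all rows of $H$ lie in $\mathcal V$.*

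*Then every matrix $H$ satisfies*
$$\Psi[H]\ge-\varepsilon\big(\|H\|_1+\|H_\perp\|_*\big).$$

**Proof** The hypotheses are preserved when $\Psi(z,t)$ is replaced by $\Psi(z,st)/s$ with $s>0$. We may therefore assume that $\|H\|_1+\|H_\perp\|_*=1$. Write
$$H=H_1+H_2+H_\perp,\qquad H_1=P_{\mathcal U}H,\qquad H_2=(H-H_1)P_{\mathcal V}.$$
Let $a(y)=\max_x|H_1(x,y)|$, $c(x)=\max_y|H_2(x,y)|$, and $K=\kappa(1+\kappa)$. The bounds on the projector kernels give
$$\int a\le\kappa\|H\|_1\le\kappa,\qquad\int c\le\kappa\|H-H_1\|_1\le K.$$
For $\theta\in(0,1)$, the sets $J=\{a>K/\theta\}$ and $I=\{c>K/\theta\}$ thus have measure at most $\theta$. Define
$$H_1'=1_J(y)H_1,\qquad H_2'=1_I(x)H_2,\qquad H_0=H-H_1'-H_2'.$$
Hypothesis (b) applies to $H_1'$ and $H_2'$, so
$$\Psi[H_1']+\Psi[H_2']\ge-2K\delta. \tag{5}$$

The matrices $H_1-H_1'$ and $H_2-H_2'$ have rank at most $\kappa$ and entries bounded by $K/\theta$. Hence $\|H_0\|_*\le1+2\sqrt\kappa K/\theta$. Approximate $H_0$ by Lemma 1 and apply (a) on each rectangle. This gives
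$$\Psi[H_0]\ge-(L\rho+N^2\delta)\big(1+2\sqrt\kappa K/\theta\big),\qquad N=N(\rho). \tag{6}$$

To bound the interaction between the three pieces, put
$$e=1_J(y)\big(|H_2|+|H_\perp|\big)+1_I(x)\big(|H_1|+|H_\perp|\big).$$
Since $|H_2|\le c(x)$, $|H_1|\le a(y)$, and $\|H_\perp\|_2\le1$, we have $\int e\le2(K\theta+\sqrt\theta)$.

At every pixel, two of the numbers $|H_0|,|H_1'|,|H_2'|$ have sum at most $e$. These are $|H_0|,|H_2'|$ if $y\in J$, and $|H_0|,|H_1'|$ if $x\in I$. In the remaining case $H_1'=H_2'=0$. The Lipschitz property now yields
$$\big|\Psi[H]-\Psi[H_0]-\Psi[H_1']-\Psi[H_2']\big|\le2L\int e\le4L(K\theta+\sqrt\theta). \tag{7}$$
Choose first $\theta$, then $\rho$, and finally $\delta$ so small that the errors in (5)–(7) add up to at most $\varepsilon$. □

**Theorem 1** *Let $q=1$, $0\le\alpha<1/2$, $\kappa\ge1$, and $\mu>\kappa/(1-2\alpha)$. There is $\delta=\delta(\alpha,\kappa,\mu)>0$ such that the following holds for every $n$. If $B$ has coherence at most $\kappa$, and $\Omega$ satisfies $\mathsf R(\alpha,\delta)$ and $\mathsf L(\alpha,\delta)$, then (1) recovers $(B,G)$ for every $G$ supported in $\Omega$.*

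*If $B$ also has variation at most $\tau$, then $\mathsf L$ may be replaced by $\mathsf S$, with $\delta$ depending also on $\tau$.*

**Proof** Choose $\varepsilon>0$ with $2\mu\varepsilon<\min\{1,\mu(1-2\alpha)-\kappa\}$. Apply Lemma 2 to $\Psi(z,t)=(\alpha-1_\Omega(z))|t|$. Condition $\mathsf R$ gives (a), and condition $\mathsf L$ gives (b). Therefore
$$\int_\Omega|H|\le(\alpha+\varepsilon)\|H\|_1+\varepsilon\|H_\perp\|_*\qquad\text{for all }H.$$
The triangle inequality gives $\|G-H\|_1-\|G\|_1\ge\|H\|_1-2\int_\Omega|H|$. Together with (2), this shows that
$$\mathcal J(B+H,G-H)-\mathcal J(B,G)\ge\big(\mu(1-2\alpha)-\kappa-2\mu\varepsilon\big)\|H\|_1+(1-2\mu\varepsilon)\|H_\perp\|_*.$$
The right-hand side is positive for $H\ne0$. The last assertion follows from (4). □

Measured surfaces are rough and are not exactly of low rank. Condition $\mathsf R$ alone gives an error bound in this situation, with no assumption on rank or coherence.

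**Proposition 2** *For $0\le\alpha<1/2$, $0<q\le1$, and $\mu>0$ there is $\delta>0$, independent of $n$, with the following property. Let $\Omega$ satisfy $\mathsf R(\alpha,\delta)$ and let $D=B+G+F$, where $G$ is supported in $\Omega$ and $B,F$ are arbitrary. Then every minimizer $(\hat B,\hat G)$ of (1) satisfies*
$$(1-2\alpha)\|\hat B-B\|_q^q\le\frac q\mu\big(1+2\|B\|_*\big)+2\|F\|_q^q.$$

**Proof** Let $H=\hat B-B$. Lemma 1, the subadditivity of $|t|^q$, and Jensen's inequality give
$$\int(1_\Omega-\alpha)|H|^q\le(\rho^q+N^2\delta)\|H\|_*^q .$$
Choose $\rho$ and $\delta$ so that $\rho^q+N^2\delta\le q/(2\mu)$. The quantity $|G+F-H|^q-|G+F|^q$ is at least $-|H|^q$ on $\Omega$, and at least $|H|^q-2|F|^q$ elsewhere. Comparison with $(B,G+F)$ therefore yields
$$0\ge\|\hat B\|_*-\|B\|_*-\|H\|_*^q+\frac\mu q\Big((1-2\alpha)\|H\|_q^q-2\|F\|_q^q\Big).$$
Now use $\|H\|_*^q\le1+\|\hat B\|_*+\|B\|_*$. □

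## 4 Exact Recovery for $q<1$

By Proposition 1(i), no exponent improves the threshold $1/2$ for glyphs of constant depth. The situation changes when the depth varies. Let $g_0=0,g_1,\dots,g_m$, with $m\ge1$, be distinct depths, and let $\alpha_0,\dots,\alpha_m$ be positive fractions with sum one. We call these data a *profile* and define
$$\Phi_q(t)=\sum_{i=0}^m\alpha_i|g_i-t|^q.$$

**Assumption 1** We have $0<q<1$ and $\Phi_q(0)<\Phi_q(g_j)$ for $j=1,\dots,m$.

We say that $G$ *has this profile with tolerance $\delta$* if it takes only the values $g_i$, and each set $\Omega_i=\{G=g_i\}$, $0\le i\le m$, satisfies $\mathsf R(\alpha_i,\delta)$ and $\mathsf S(\alpha_i,\delta)$. Remark 2 in Sect. 5 gives explicit examples.

**Lemma 3** *Every minimizer of (1) satisfies $\|\hat B\|_\infty\le(2\mu/q)\|D\|_\infty^q$.*

**Proof** The nuclear norm of $X$ is the minimum of $\frac12\int|a|^2+\frac12\int|c|^2$ over all factorizations $X(x,y)=a(x)\cdot c(y)$; see [16]. Take an optimal factorization of $\hat B$. Setting the row $x_0$ of $\hat B$ to zero lowers the nuclear norm by at least $|a(x_0)|^2/(2n)$. It raises the second term of $\mathcal J$ by at most $\mu\|D\|_\infty^q/(qn)$. Thus $|a(x_0)|^2\le(2\mu/q)\|D\|_\infty^q$. The same bound holds for $c$. □

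**Lemma 4** *Under Assumption 1 there are $L,c>0$ and $L$-Lipschitz functions $F_0,\dots,F_m$ such that $F_i(0)=0$ and*
$$F_i(t)\le|g_i-t|^q-|g_i|^q,\qquad\sum_i\alpha_iF_i(t)\ge c\min\{|t|,|t|^q\}.$$

**Proof** Let $h=\min_{i\ge1}|g_i|$ and $C=q(h/2)^{q-1}$. Choose $t_0\in(0,h/2]$ with $\alpha_0t_0^{q-1}\ge C+1$.

The function $\Phi_q$ is strictly concave between consecutive depths, and it increases strictly as $t$ moves away from their convex hull. Hence $\Phi_q(t)>\Phi_q(0)$ for $t\ne0$. Since $\Phi_q(t)/|t|^q\to1$ at infinity, there is $c\in(0,1]$ with $\Phi_q(t)-\Phi_q(0)\ge2c|t|^q$ for $|t|\ge t_0$.

Take $L\ge t_0^{q-1}$ with $L^{-q/(1-q)}\le ct_0^q$, and set
$$p_L(s)=\min\{|s|^q,L|s|\},\qquad F_i(t)=p_L(g_i-t)-|g_i|^q.$$
The function $p_L$ is $L$-Lipschitz, equals $|s|^q$ for $|s|\ge t_0$, and satisfies $0\le|s|^q-p_L(s)\le ct_0^q$. This gives $F_i(0)=0$, the upper bound, and the lower bound for $|t|\ge t_0$. For $|t|\le t_0$ we have $F_0(t)\ge t_0^{q-1}|t|$ and $F_i(t)\ge-C|t|$ for $i\ge1$. Thus $\sum_i\alpha_iF_i(t)\ge|t|$. □

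**Theorem 2** *Let Assumption 1 hold, and fix $\kappa,\tau,\beta$. There is $\mu_0$ such that for every $\mu\ge\mu_0$ there is $\delta>0$, independent of $n$, with the following property. If $B$ has coherence at most $\kappa$, variation at most $\tau$, and $\|B\|_\infty\le\beta$, and if $G$ has the given profile with tolerance $\delta$, then (1) recovers $(B,G)$.*

**Proof** A minimizer exists by continuity and coercivity. Write it as $(B+H,G-H)$. For $\mu\ge1$, Lemma 3 gives $\|H\|_\infty\le C_1\mu$, where $C_1\ge1$ depends only on $q$, $\beta$, and the profile. Define
$$\Psi(z,t)=\sum_{i=0}^m\big(1_{\Omega_i}(z)-\alpha_i\big)F_i(t).$$
By Lemma 4,
$$\|G-H\|_q^q-\|G\|_q^q\ge\sum_i\int_{\Omega_i}F_i(H)\ge c\,(C_1\mu)^{q-1}\|H\|_1+\Psi[H]. \tag{8}$$

The functions $1_{\Omega_i}-\alpha_i$ sum to zero. Their integrals over rectangles, and over intervals of any line, are therefore at most $m\delta$ in modulus. Put $\delta'=m(m+1)L\delta$. Then $|\int_\Pi\Psi(z,t)\,dz|\le\delta'|t|$ for every rectangle $\Pi$. By (3), for each column $y$ and each $u\in\mathcal U$,
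$$\Big|\int\Psi\big((x,y),u(x)\big)\,dx\Big|\le\delta'\big(\|u\|_\infty+\mathrm{TV}(u)\big)\le\delta'(\kappa+\tau\sqrt\kappa)\|u\|_1.$$
The same holds for rows. Since $\Psi$ is $2L$-Lipschitz, Lemma 2 applies with $\varepsilon=q/\mu$ when $\delta$ is small. Combining it with (2) and (8), we obtain
$$0\ge\mathcal J(B+H,G-H)-\mathcal J(B,G)\ge\Big(\frac cq\,C_1^{q-1}\mu^q-\kappa-1\Big)\|H\|_1.$$
The bracket is positive for large $\mu$, and then $H=0$. □

**Remark 1** Assumption 1 is sharp apart from ties. Suppose that $\Phi_q(g_j)<\Phi_q(0)$ and that $\delta$ is small. For the constant background $B=-g_j$, the pair $(0,G-g_j)$ improves both terms of $\mathcal J$. Hence no $\mu$ recovers $(B,G)$.

**Corollary 1** *For every $\alpha\in(1/2,1)$ there are $q<1$ and a profile with negative depths $g_1,\dots,g_m$ and density $1-\alpha_0=\alpha$ to which Theorem 2 applies. For these glyphs and small $\delta$, the model with $q=1$ fails on the flat background $B=1$ for every $\mu>0$.*

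**Proof** Choose $m$ with $\alpha/m<1-\alpha$, and let $g_i=-i$ and $\alpha_i=\alpha/m$ for $i\ge1$. As $q\to0$, we have $\Phi_q(g_j)\to1-\alpha_j$ for $0\le j\le m$. Thus Assumption 1 holds for small $q$. For small $\delta$, the support of $G$ has area greater than $1/2$. When $q=1$, the pair $(0,G+1)$ then improves both terms of $\mathcal J$. □

## 5 Glyphs Made of Strokes

A picture does not reveal whether condition $\mathsf R$ holds, because the sets $I$ and $J$ may be finely scattered. For glyphs made of strokes, we decide it from the direction of the strokes. For a bounded function $f$ on $Q$, we use

$$\|f\|_{\rm op}^4\le c_4(f):=\int_{[0,1]^4}f(x,y)f(x',y)f(x,y')f(x',y'). \tag{9}$$

This holds because $c_4(f)$ is the sum of the fourth powers of the singular values of $f$.

### 5.1 The Direction of the Strokes

Let $0<\alpha<1$. A measurable set $E\subset\mathbb R$ has *density $\alpha$ at spacing $w$* if
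$$\big|\,|E\cap[s,t]|-\alpha(t-s)\big|\le w\qquad\text{for all }s<t.$$
It describes a cross-section of a family of strokes and need not be periodic. Let $\nu=(\nu_1,\nu_2)$ be a measurable field of unit vectors on $Q$.

**Definition 3** A sequence of pixel sets $\Omega_k$, on grids of size $n_k\to\infty$, is a *hatching of density $\alpha$ with normal $\nu$* if the following hold. The square $Q$ is divided into a grid of cells $C$ of side $\ell_k\to0$. Each cell has a unit vector $\nu_C$ and a set $E_C$ of density $\alpha$ at spacing $w_k=o(\ell_k)$, and

1. the piecewise constant field formed by the $\nu_C$ converges to $\nu$ in measure;
2. $|\Omega_k\setminus\Gamma_k|\to0$, where $\Gamma_k=\bigcup_C\{z\in C:\nu_C\cdot z\in E_C\}$;
3. $\Omega_k$ satisfies $\mathsf S(\alpha,\delta_k)$ with $\delta_k\to0$.

Thus the strokes are locally almost parallel, and no row or column is covered too densely. Strokes may be interrupted or omitted.

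**Definition 4** The field $\nu$ is *separable on a set $A$* if there are measurable functions $\xi,\eta$ such that $(\xi(x),\eta(y))$ is a nonzero multiple of $\nu(x,y)$ on $A$. It is *nowhere separable* if there is no such set of positive area.

**Lemma 5** *If $\nu$ is nowhere separable, then every hatching of density $\alpha$ with normal $\nu$ satisfies $\mathsf R(\alpha,\delta_k')$ with $\delta_k'\to0$.*

**Proof** Both components of $\nu$ are nonzero almost everywhere, since constant directions are separable. Let $p=-\nu_1/\nu_2$ be the slope of the strokes. We claim that
$$p(x,y)p(x',y')\ne p(x',y)p(x,y')\qquad\text{for almost all }(x,x',y,y'). \tag{10}$$
Otherwise, Fubini's theorem gives $(x',y')$ such that equality holds, with finite nonzero factors, on a set of $(x,y)$ of positive area. On that set $\nu$ is parallel to $\big(-p(x,y'),\,p(x',y')/p(x',y)\big)$, a contradiction.

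Let $f=1_{\Gamma_k}-\alpha$, and divide $[0,1]^4$ into cubes of side $\ell_k$. On each cube, the integrand in (9) has the form $\prod_{j=1}^4h_j(a_j\cdot\zeta)$, where $\zeta=(x,x',y,y')$. The unit vectors $a_j\in\mathbb R^4$ come from the normals of the four cells involved. Each $h_j$ is bounded by one, and its integral over any interval is at most $w_k$ in modulus.

Put $\Delta_k=|\det(a_1,\dots,a_4)|$. As a function on $[0,1]^4$, it converges in measure to
$$|\nu_2(x,y)\nu_2(x',y)\nu_2(x,y')\nu_2(x',y')|\;\big|p(x,y)p(x',y')-p(x',y)p(x,y')\big|.$$
By (10), this limit is positive almost everywhere.

On a cube with $\Delta_k>0$, choose a unit vector $e$ orthogonal to $a_2,a_3,a_4$. Then $|a_1\cdot e|\ge\Delta_k$. Along each chord parallel to $e$, three factors are constant, and the remaining one has integral at most $w_k/\Delta_k$ in modulus. The projection of the cube onto $e^\perp$ has volume at most $2\ell_k^3$. Hence
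$$c_4(f)\le\int_{[0,1]^4}\min\Big\{1,\frac{2w_k}{\ell_k\Delta_k}\Big\}\longrightarrow0.$$
Finally, $|\Omega_k\cap\Pi|\le\alpha|\Pi|+\|f\|_{\rm op}+|\Omega_k\setminus\Gamma_k|$ for every rectangle $\Pi$. □

**Theorem 3** *Let $\nu$ be a measurable field of unit vectors on $Q$.*

(i) *Suppose that $\nu$ is nowhere separable. Let $\Omega_k$ be a hatching of density $\alpha<1/2$ with normal $\nu$, and fix $\kappa$, $\tau$, and $\mu>\kappa/(1-2\alpha)$. For all large $k$, the model with $q=1$ recovers $(B,G)$ for every $B$ of coherence at most $\kappa$ and variation at most $\tau$, and every $G$ supported in $\Omega_k$.*

(ii) *Otherwise, for every $\alpha\in(0,1)$ there are a hatching $\Omega_k$ of density $\alpha$ with normal $\nu$ and an integer $N$ such that, for all large $k$, the pair $(B^{(N)},-1_{\Omega_k})$ is not a minimizer for any $q\in(0,1]$ and $\mu>0$.*

**Proof** Part (i) follows from Lemma 5 and Theorem 1.

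For (ii), let $A,\xi,\eta$ be as in Definition 4 with $|A|>0$. Choose a dyadic square $Q_0$ with $|A\cap Q_0|>0.9|Q_0|$, and let $\ell_k=2^{-k}$. Choose nowhere vanishing step functions $\xi_k,\eta_k$ on the dyadic intervals of length $\ell_k$ that converge in measure to $\xi,\eta$. Let $\tilde\nu_k$ be the normalization of $(\xi_k(x),\eta_k(y))$. Choose also cellwise constant unit fields $\nu_k'$ that converge to $\nu$ in measure.

On $A$, the quantity $\min_\pm|\nu_k'\pm\tilde\nu_k|$ tends to zero in measure. Hence there are $\varepsilon_k\to0$ such that, for large $k$, the cells in $Q_0$ on which it is at most $\varepsilon_k$ form a set $A_k$ with $|A_k|>0.9|Q_0|$. On these cells, let $\nu_C$ be whichever of $\pm\tilde\nu_k$ is closer to $\nu_k'$. On the other cells, let $\nu_C=\nu_k'$. The resulting field converges to $\nu$ in measure.

Writing $\operatorname{frac}$ for the fractional part, define for $\theta>0$
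$$I_k=\{x:\operatorname{frac}(x\xi_k(x)/\theta)\le\alpha/2\},\qquad J_k=\{y:\operatorname{frac}(y\eta_k(y)/\theta)\le\alpha/2\}.$$
On a cell of $A_k$, the product $I_k\times J_k$ lies in $\{\operatorname{frac}((x\xi_k+y\eta_k)/\theta)\le\alpha\}$. This is a periodic family of strips of density $\alpha$ with normal $\nu_C$, and it defines $E_C$. On the other cells, take any $E_C$ of density $\alpha$ at spacing $\ell_k/k$.

Choose $\theta$ so small that all periods are at most $\ell_k/k$, and that $I_k$ and $J_k$ meet every interval $I\subset[0,1]$ in measure $\alpha|I|/2$ up to an error $\ell_k/k$. Then take $n_k$ to be so large a multiple of $2^k$ that discarding incomplete pixels from $I_k$ and $J_k$ leaves an error of at most $2\ell_k/k$.

Put $\Pi_k=(I_k\times J_k)\cap Q_0$ and $\Omega_k=\Pi_k\cap A_k$. Every section of $\Omega_k$ lies in $I_k$ or $J_k$, so these sets form a hatching. Moreover,
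$$|\Pi_k|\to\alpha^2|Q_0|/4,\qquad|\Omega_k|\ge(0.9-o(1))|\Pi_k|.$$
Proposition 1(i) applies with $\delta=\alpha^2|Q_0|/16$ and any fixed $N>1/\delta$. □

Parallel lines, rays from a point, and concentric circles have separable normals. Along each of them, *some* hatching of arbitrarily low density defeats the model.

Where the slope $p$ is smooth and nonzero, define the web curvature $\mathcal K=\partial_x\partial_y\log|p|$. On any axis-parallel box in this region,
$$\frac{p(x,y)p(x',y')}{p(x',y)p(x,y')}=\exp\int_x^{x'}\!\!\int_y^{y'}\mathcal K. \tag{11}$$
Near each of its density points, a set contains the four corners of arbitrarily small boxes. Therefore $\nu$ is nowhere separable if $\mathcal K$ is defined and nonzero almost everywhere. An example is given by the logarithmic spirals with slope $p=(x+cy)/(cx-y)$, $c\neq0$, for which $\mathcal K=-c\,[(x+cy)^{-2}+(cx-y)^{-2}]$.

### 5.2 The Spacing of the Strokes

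The tolerance obtained from Lemma 2 decreases faster than any power of $\kappa$. For *incisions*, meaning glyphs with $G\le0$, we now determine the polynomial relation between coherence and spacing.

**Assumption 2** The function $\varphi$ is smooth on a neighborhood of $Q$. The derivatives $\varphi_x,\varphi_y$ and the curvature $\mathcal K$ of $p=-\varphi_x/\varphi_y$ do not vanish on $Q$.

In this subsection, $c$ and $C$ denote positive constants that depend only on $\varphi$ and $\alpha$.

**Lemma 6** *Let Assumption 2 hold, let $E$ have density $\alpha$ at spacing $w\le1/2$, and put $f=1_{\varphi^{-1}(E)}-\alpha$. Then the integral of $f$ over any horizontal or vertical segment in $Q$ is at most $Cw$ in modulus, and*
$$\|f\|_{\rm op}\le Cw^{1/4}|\log w|^{1/2}.$$

**Proof** We have $f=h(\varphi)$, where $|h|\le1$ and $h$ has a primitive $h_1$ with $|h_1|\le w$. By mollification and dominated convergence, we may assume that $h$ is smooth. The first claim follows on integrating $f=\partial_x(h_1(\varphi))/\varphi_x$ by parts, and likewise in $y$.

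Let $t_1,\dots,t_4$ be the values of $\varphi$ at $(x,y),(x',y),(x,y'),(x',y')$, and let $d=(x'-x)(y'-y)$. The vector field
$$X=\frac{p(x',y')}{p(x,y')}\,\partial_x+\partial_{x'}+p(x',y)\,\partial_y+p(x',y')\,\partial_{y'}$$
annihilates $t_2,t_3,t_4$. By (11),
$$Xt_1=\varphi_y(x,y)\,p(x',y)\Big(1-\exp\int_x^{x'}\!\!\int_y^{y'}\mathcal K\Big).$$
Since $\mathcal K$ has constant sign, this is $d$ times a smooth function without zeros on $[0,1]^4$. Divide $X$ by that function, so that $Xt_1=d$. The formula for $X$ shows that $|X(x'-x)|\le C|x'-x|$ and $|X(y'-y)|\le C|y'-y|$. Hence $|Xd|\le C|d|$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$, and one outside $[-2,2]$. The function $\omega=\chi(d/w)/d$ satisfies
$$|\omega|+|\operatorname{div}(\omega X)|\le C\,1_{\{|d|\ge w\}}/|d|.$$
If $|d|\ge w$, then $|x'-x|\ge w$ and $|y'-y|\ge w$. The right-hand side therefore has integral $O(\log^2w)$ over $[0,1]^4$ and over each of its three-dimensional faces. Also,
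$$\chi(d/w)\prod_{j=1}^4h(t_j)=\omega\,X\big(h_1(t_1)h(t_2)h(t_3)h(t_4)\big).$$
By the divergence theorem, this expression has integral $O(w\log^2w)$. The rest of the integrand of $c_4(f)$ is supported in $\{|d|\le2w\}$, a set of measure $O(w|\log w|)$. Now apply (9). □

**Remark 2** Partition $\mathbb R$ periodically into intervals of lengths $\alpha_0w,\dots,\alpha_mw$. Give a pixel the depth $g_i$ if the value of $\varphi$ at its center lies in an interval of the $i$th kind. By Lemma 6, these stepped grooves have the profile of Sect. 4 with any prescribed tolerance, provided that $w$ is small and the grid is fine enough.

**Proposition 3** *Let $0<\alpha<1/2$, $\gamma=1-2\alpha$, and $\varepsilon=\gamma/160$. Let $B$ have coherence at most $\kappa$. Suppose that a matrix $Y$ has entries in $[-\frac{\alpha}{1-\alpha},1]$, equals one on $\Omega$, and satisfies $\|Y\|_{\rm op}\le\lambda$. Suppose also that*
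$$\Big|\int fuu'\Big|\le\varepsilon,\qquad\sqrt\kappa\,\Big|\int fu\Big|\le\varepsilon \tag{12}$$
*for all columns $f$ of $Y$ and unit vectors $u,u'\in\mathcal U$, and likewise for rows and $\mathcal V$. If $q=1$ and $40\kappa/\gamma\le\mu\le1/(2\lambda)$, then (1) recovers $(B,G)$ for every incision $G$ supported in $\Omega$.*

**Proof** Replacing $(B,G)$ by $(-B,-G)$, we may assume that $G\ge0$. The bounds on $\mu$ imply $2\varepsilon+9\kappa\lambda\le\gamma/8$. Let $\mathcal T=\{Z:Z_\perp=0\}$, with orthogonal projector $P_{\mathcal T}X=X-X_\perp$. Fix $H$ and put $A=\int(1-Y)|H|$.

Since $Y=1$ wherever $G>0$, and $1-|Y|\ge\gamma(1-Y)$ everywhere, we have
$$|G-H|-|G|\ge-YH+\gamma(1-Y)|H|$$
at every pixel. With $Z_0=\Theta-\mu P_{\mathcal T}Y\in\mathcal T$, inequality (2) gives
$$\mathcal J(B+H,G-H)-\mathcal J(B,G)\ge\langle Z_0,H\rangle+(1-\mu\lambda)\|H_\perp\|_*+\mu\gamma A. \tag{13}$$

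Each $Z\in\mathcal T$ has a unique representation $Z=U(x)\cdot a(y)+b(x)\cdot V(y)$ in which the components of $b$ are orthogonal to $\mathcal U$. Define
$$M(Z)=\sqrt\kappa\,(\max|a|+\max|b|),\qquad\mathcal N(Z)=M(Z)+4\kappa\|Z\|_{\rm op}.$$
Then $\|Z\|_\infty\le M(Z)$. Expanding the two inner products and using the Cauchy–Schwarz inequality gives $\|Y\circ Z\|_{\rm op}\le\lambda M(Z)$. For any matrix $X$, the formula $P_{\mathcal T}X=P_{\mathcal U}X+(\mathrm{Id}-P_{\mathcal U})XP_{\mathcal V}$ shows that $\|P_{\mathcal T}X\|_{\rm op}\le2\|X\|_{\rm op}$ and
$$\mathcal N(P_{\mathcal T}X)\le\sqrt\kappa\Big(\max_y\Big|\int XU\,dx\Big|+\max_x\Big|\int XV\,dy\Big|\Big)+9\kappa\|X\|_{\rm op}. \tag{14}$$
Since $\mathcal N(\Theta)\le5\kappa$, it follows from (12) that
$$\mathcal N(Z_0)\le5\kappa+\mu(2\varepsilon+9\kappa\lambda)\le\mu\gamma/4.$$

Next let $X=Y\circ Z$ with $Z\in\mathcal T$. By (12), Bessel's inequality, and $|Y|\le1$,
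$$\Big|\int XU\,dx\Big|\le\varepsilon|a(y)|+\|b(\cdot)\cdot V(y)\|_2\le\varepsilon|a(y)|+\sqrt\kappa\,\|Z\|_{\rm op}.$$
The last step uses $b\cdot e=(\mathrm{Id}-P_{\mathcal U})Z(V\cdot e)$ for $e\in\mathbb R^r$. In the same way, $a\cdot e=Z^T(U\cdot e)$ gives $|\int XV\,dy|\le\varepsilon|b(x)|+\sqrt\kappa\|Z\|_{\rm op}$. By (14), the matrix $Z'=P_{\mathcal T}(Y\circ Z)$ satisfies
$$\mathcal N(Z')\le(\varepsilon+9\kappa\lambda)M(Z)+2\kappa\|Z\|_{\rm op}\le\tfrac12\mathcal N(Z).$$

We may therefore iterate the identity
$$\langle Z,H\rangle=\langle(1-Y)\circ Z,H\rangle+\langle Y\circ Z,H_\perp\rangle+\langle Z',H\rangle$$
and sum the resulting geometric series. This gives
$$|\langle Z,H\rangle|\le2\mathcal N(Z)\big(A+\lambda\|H_\perp\|_*\big)\qquad\text{for all }Z\in\mathcal T. \tag{15}$$
The right-hand side of (13) is thus at least $\frac12\mu\gamma A+\frac14\|H_\perp\|_*$. If this quantity vanishes, then $H\in\mathcal T$, and (15) with $Z=H$ gives $H=0$. □

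**Theorem 4** *Let Assumption 2 hold and let $0<\alpha<1/2$. There are $c,C,w_0>0$ such that the following hold for $0<w\le w_0$.*

(i) *Let $E$ have density $\alpha$ at spacing $w$. Let $B$ have coherence at most $\kappa$ and variation at most $w^{-1/2}$, and suppose that*
$$\frac{40\kappa}{1-2\alpha}\le\mu\le c\,w^{-1/4}|\log w|^{-1/2}.$$
*Then, on every grid, the model with $q=1$ recovers $(B,G)$ for every incision $G$ whose nonzero pixels are contained in $\varphi^{-1}(E)$.*

(ii) *Let $N=\lceil Cw^{-1/4}\rceil$, so that $B^{(N)}$ has coherence at most $2N$ and variation at most $w^{-1/2}$. There is a set $E$ of density $\alpha$ at spacing $w$ and, on every sufficiently fine grid, an incision $G$ supported in $\varphi^{-1}(E)$ such that $(B^{(N)},G)$ is not a minimizer for any $q\in(0,1]$ and $\mu>0$.*

**Proof** (i) Let $Y$ be the matrix of pixel averages of $(1_{\varphi^{-1}(E)}-\alpha)/(1-\alpha)$. It has the required range and equals one on the support of $G$. Averaging composes the operator with orthogonal projectors on both sides. Lemma 6 therefore allows $\lambda=Cw^{1/4}|\log w|^{1/2}$.

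The same lemma and (3) bound the quantities in (12) by $Cw(\kappa+2\sqrt\kappa\,w^{-1/2})$. Since $\kappa\le w^{-1/4}$, this is $O(w^{3/8})$. Proposition 3 applies when $c$ and $w_0$ are small.

(ii) The function $\varphi(0,\cdot)$ has a nonvanishing derivative. Choose a smooth diffeomorphism $\psi$ of $\mathbb R$, affine near $\pm\infty$, with $\psi'(\varphi(0,y))=1/\varphi_x(0,y)$ for $0\le y\le1$. Then
$$\psi(\varphi(x,y))=b(y)+x+O(x^2),\qquad b(y)=\psi(\varphi(0,y)),\qquad b'\ne0.$$
Let $\theta=c_1w$ and $E=\{t:\operatorname{frac}(\psi(t)/\theta)\le\alpha\}$. A change of variables and an integration by parts show that $E$ has density $\alpha$ at spacing $O(\theta)$. This is at most $w$ for small $c_1$. Define
$$I=\{x\in[0,c_2\sqrt w]:\operatorname{frac}(x/\theta)\in[\tfrac\alpha4,\tfrac\alpha2]\},\qquad J=\{y\in[0,1]:\operatorname{frac}(b(y)/\theta)\le\tfrac\alpha4\}.$$
For small $c_2$, the term $O(x^2)$ is at most $\alpha\theta/4$ in modulus on $I$. Hence $I\times J\subset\varphi^{-1}(E)$.

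For small $w$ we have $|I|\ge c\sqrt w$ and $|J|\ge c$. Both sets are finite unions of intervals, so on fine grids $I\times J$ contains a pixel rectangle $\Pi$ with $|\Pi|\ge c\sqrt w$. Proposition 1(i), with $\Omega=\Pi$ and $\delta=|\Pi|/2$, applies as soon as $N>2|\Pi|^{-1/2}$. □

## 6 Conclusion

For backgrounds of bounded coherence and large $\mu$, exact recovery by the convex LRS model is decided, up to a margin, by the density of the support on rectangles and by the decodability of single lines. The threshold is $1/2$ whatever the fixed coherence bound, and no randomness is needed. Exponents $q<1$ can pass this threshold when the glyph has several evenly distributed depths. For fine strokes, the rectangle condition holds for all hatchings exactly when the normal field is nowhere separable.

The tolerances in Theorems 1 and 2 are very small, and we obtain polynomial bounds only for incisions with $q=1$. Whether such bounds hold for glyphs of both signs is open, as is the behavior at density exactly $1/2$. Theorem 2 concerns the global minimizer of the unsmoothed problem (1). It does not assert that the iteration in [1] finds this minimizer.
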